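# A Hazardous Inspection Model with Fallible Tests and Age-Dependent Impairments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device becomes impaired at a constant rate, which inspection may increase. Each inspection misses an impairment with a fixed probability, and the benefit of finding an impairment decreases with its age. We study the schedules that maximize expected life. We assume that an inspection is likelier to find an impairment than to cause one, and that the cost of delayed detection has a sufficiently fast geometric tail.

Under a mild-hazard inequality extending Butler's condition $\alpha_0>\alpha_1\beta$, one explicit scalar equation gives a frequency $f$ such that every optimal schedule makes $ft+O(1)$ inspections in the first $t$ periods. Unless $f$ lies in a finite set of rationals, that number is eventually exactly $\lfloor ft+\varphi\rfloor$. The exceptional set can be nonempty. It is empty, and the transient is explicitly bounded, for finite mixtures of Butler's impairments that each satisfy the assumptions. Under the uniformly reversed inequality, every optimal schedule eventually inspects always or never.

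## 1. Introduction

We consider a device that passes through a hidden impaired state before it fails. Finding the impairment prolongs the life of the device, and finding it early prolongs it more. An inspection may overlook an impairment that is present, and it may cause one in a device that was sound. We ask whether such a device should be inspected, how often, and in what pattern.

Butler [5] posed this problem with X-ray screening and reactor inspection in mind. He solved it when inspection never errs and an impairment has no memory. In applications, tests miss and the prognosis depends on how long the impairment has been present. A negative test then no longer restarts the problem. The posterior distribution is in general infinite-dimensional and depends on the whole inspection history.

Wattanapanom and Shaw [14] study tests that hasten failure. Fallible but harmless tests are treated through dynamic programming by Özekici and Pliska [11] and Parmigiani [12]. Zelen [15] places a fixed number of fallible examinations, and De Angelis, Garg and Zhou [7] solve a detection problem with false negatives and a scalar posterior. Work on general delay times often restricts attention to periodic inspection, as in [4].

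Schedules that make $\lfloor ft+\varphi\rfloor$ inspections in the first $t$ periods are called *Beatty schedules* below; they are also known as mechanical or Sturmian. Hajek [8] proved such sequences optimal for multimodular long-run average costs at a prescribed frequency; see also [1]. They occur as ground states in [2] and [3]. Dance and Silander [6] obtained them in a discounted observation problem with a scalar state. Expected life is not an average cost and our state is not scalar, so these results do not apply here. Indeed, we give an example in which their conclusion fails.

We work under assumptions (A1) and (A2) of Section 2. When the hazard is mild, in the sense of condition (M), we prove the following.

1. The optimal frequency $f$ is the point at which an explicit decreasing function crosses an explicit level. Every optimal schedule, after every previous history, stays within a bounded distance of the line of slope $f$ (Theorem 1).
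2. A closed-form inequality decides whether a new device should be inspected at all. If $0<f<1$, a Beatty schedule of frequency $f$ is exactly optimal from its own steady state (Theorem 2).
3. Apart from finitely many rational values of $f$, every optimal schedule is eventually a Beatty schedule. This is the main result (Theorem 4). Exceptional values can occur. A monotonicity condition excludes them and bounds the transient (Theorem 3).

When the hazard is severe, in the sense of condition (S), every optimal schedule is eventually all or nothing (Theorem 5). For Butler's memoryless impairment, (M) and (S) cover all parameters satisfying (A1) and (A2), apart from one boundary equality. For general impairments there is an intermediate range, which we do not treat.

## 2. The Model

In period $t=0,1,\dots$ the action is $a_t=1$ (inspect) or $a_t=0$ (do not inspect). As in [5], secondary failure has probability $1-\delta$ in each period, where $0<\delta\le1$. A sound device that escapes secondary failure in period $t$ starts the next period with an impairment of age $0$ with probability $\alpha_{a_t}$. Here $0<\alpha_0\le\alpha_1<1$.

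Each inspection of an impaired device independently misses with probability $q\in(0,1)$, and a miss has no effect. Put $p=1-q$. The course of an impairment enters only through two quantities.

| Quantity | Description |
|---|---|
| $W<\infty$ | expected life from onset if the impairment is never found |
| $g(j)$ | expected gain over $W$ if the first inspection that would not miss is scheduled at age $j\ge0$ |

The gain $g(j)$ allows for the possibility that the device has already failed. Let $\ell(j)=g(j-1)-g(j)$ for $j\ge1$, and $\ell(0)=0$. Thus $\ell(j)$ is the life lost by the $j$th period of delay.

We also allow a charge $c$, in units of life, for each inspection of a sound device. The objective is expected life less charges. Butler has $c=0$.

Define
$$\rho=\delta(1-\alpha_0),\qquad \theta=\frac{1-\alpha_1}{1-\alpha_0},\qquad r=\frac q\theta,\qquad \lambda=\frac{\delta(\alpha_1-\alpha_0)}{\alpha_1-q\alpha_0}.$$
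We assume throughout:

**(A1)** $r<1$.

**(A2)** $\ell(j)>0$ for $j\ge1$, $g(j)\to0$, and $\limsup_j \ell(j+1)/\ell(j)<\rho$.

Assumption (A1) says that the added risk $1-\theta$ of an inspection is less than its sensitivity $p$. Assumption (A2) says that impairments run their course faster than they arise. We also assume one of the following.

**(M)** Mild hazard: $\ \sup_{j\ge1}\lambda\,\ell(j)/\ell(j+1)<1$.

**(S)** Severe hazard: $\ \sup_{j\ge1}\ell(j+1)/\ell(j)<\lambda$.

Three features of the model should be noted.

1. Harmless inspection, $\alpha_1=\alpha_0$, always satisfies (M).
2. In Butler's model an impaired device fails with probability $\beta$ per period before detection and $\gamma$ afterwards, where $0<\gamma<\beta<1$. With $b=\delta(1-\beta)$,
$$W=\frac1{1-b},\qquad g(j)=b^{j+1}\Big(\frac1{1-\delta(1-\gamma)}-W\Big).$$
Then (A2) says $\alpha_0<\beta$. Condition (M) says $b>\lambda$, that is,
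$$\alpha_0\,\big(1-q(1-\beta)\big)>\alpha_1\beta, \tag{1}$$
and (S) is the opposite strict inequality. At $q=0$, (1) is Butler's dividing condition.
3. Decisions end at detection or failure, and until then every test is negative. A nonrandomized policy is therefore a sequence $(a_t)$, and randomization cannot improve on the best sequence.

We describe a *schedule* by its counts $N_t=a_0+\dots+a_{t-1}$, with $N_0=0$. Write $[n]=\sum_{i=0}^{n-1}\theta^i$, and put
$$\Gamma=\frac{\alpha_1-q\alpha_0}{1-\alpha_1-q(1-\alpha_0)},\qquad \chi(d)=\Gamma\rho^{-d}\big(\ell(d)-\lambda\ell(d-1)\big)\quad(d\ge1),$$
$$K=(1-\theta)\big(1-(1-\delta)(W+g(0))\big)+c\,\frac{1-\rho}{\rho}.$$
For a sequence $x=(x(t))_{t\ge1}$ define the loss
$$L_x(N)=\sum_{t\ge1}\rho^t\Big\{K[N_t]+q^{N_t}\Big(x(t)+\sum_{u=1}^{t-1}r^{-N_u}\chi(t-u)\Big)\Big\}. \tag{2}$$

**Proposition 1.** For a new (sound) device, the objective equals a constant minus $L_{x^\circ}(N)$, where $x^\circ(t)=-\Gamma\lambda\rho^{-t}\ell(t-1)$.

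**Proof.** The device is sound in period $t$ with probability $H_t=\rho^t\theta^{N_t}$. Onset occurs in period $u\ge1$ with probability $o_u=\delta H_{u-1}-H_u$. The objective is therefore
$$\sum_{t\ge0}H_t(1-ca_t)+\sum_{u\ge1}o_u\Big(W+g(0)-\sum_{t>u}q^{N_t-N_u}\ell(t-u)\Big).$$
We have
$$\sum_{u\ge1}o_u=\delta-(1-\delta)\sum_{t\ge1}H_t,\qquad H_t=\rho^t\big(1-(1-\theta)[N_t]\big),\qquad \sum_{t\ge0}H_ta_t=\frac{1-\rho}\rho\sum_{t\ge1}\rho^t[N_t].$$
Hence the terms without $\ell$ add up to a constant minus $K\sum_t\rho^t[N_t]$.

Direct calculation gives $\Gamma(\rho-\lambda)=\delta\alpha_0$ and $\Gamma(\rho\theta-q\lambda)=\delta\alpha_1$. These are the cases $a_{u-1}=0$ and $a_{u-1}=1$ of the identity
$$o_uq^{-N_u}=\Gamma\big(\rho^ur^{-N_u}-\lambda\rho^{u-1}r^{-N_{u-1}}\big).$$
Multiplying by $\ell(t-u)$ and summing,
$$\sum_{u=1}^{t-1}o_uq^{-N_u}\ell(t-u)=\rho^t\Big(x^\circ(t)+\sum_{u=1}^{t-1}r^{-N_u}\chi(t-u)\Big).$$
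This gives the remaining terms of (2). □

Call $x$ a *state* if $\|x\|=\sup_t|x(t)/\chi(t)|<\infty$. A schedule is *optimal for $x$* if it minimizes $L_x$. Given $x_0=x$ and a schedule $N$, define $x_T$ by the case $S=0$ of
$$x_T(s)=r^{N_T-N_S}x_S(T+s-S)+\sum_{S<u\le T}r^{N_T-N_u}\chi(T+s-u),\qquad s\ge1. \tag{3}$$
Substitution shows that (3) then holds for all $0\le S\le T$.

**Proposition 2.**

A. Under (M), $\chi>0$. Under (S), $\chi(1)>0>\chi(d)$ for $d\ge2$. In both cases $x^\circ$ is a state, and there are $C_0\ge1$ and $\mu\in(0,1)$ with
$$|\chi(d+j)|\le C_0\mu^j|\chi(d)|,\qquad d\ge1,\ j\ge0. \tag{4}$$

B. For every state $x$, $L_x$ is continuous under pointwise convergence of schedules, and an optimal schedule exists.

C. If $N$ is optimal for $x$, then its tail $(N_{T+s}-N_T)_{s\ge0}$ is optimal for $x_T$. For every schedule,
$$\|x_T\|\le C_0\mu^T\|x\|+\frac{C_0}{1-\mu}. \tag{5}$$

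**Proof.** A. Under (M), $\chi(d)$ lies between two positive multiples of $\rho^{-d}\ell(d)$, and $\lambda\ell(d-1)\le\ell(d)$. Under (S), $-\chi(d)$ lies between two positive multiples of $\rho^{-d}\ell(d-1)$ for $d\ge2$. By (A2), the sequence $\rho^{-d}\ell(d)$ satisfies an inequality of the form (4). The assertions follow.

B. Since $q^{N_t}r^{-N_u}\le1$ for $u<t$, the $t$th term of (2) is $O(t\rho^t)$ uniformly in $N$. The set of schedules is compact.

C. Fix $N_1,\dots,N_T$. Then (2) is a constant plus $\rho^T\theta^{N_T}$ times the value of $L_{x_T}$ at the tail. The bound (5) follows from (3) and (4). □

The last argument also shows that a device with any previous inspection history is described by a state. Results for all states therefore cover new and used devices alike.

## 3. Preliminary Analysis

We begin with the effect of changing a single count. Formula (2) also makes sense for any sequence $M$ of nonnegative integers that differs from a schedule in finitely many places.

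**Lemma 1.** Raising $M_t$ from $i$ to $i+1$, where $t\ge1$, changes $L_x$ by $\rho^t\theta^iF$, where
$$F=K-pr^ix(t)-p\sum_{d=1}^{t-1}\chi(d)\,r^{\,i-M_{t-d}}+(\theta-q)\sum_{d\ge1}\rho^d\chi(d)\,q^{\,M_{t+d}-i-1}. \tag{6}$$

**Proof.** In (2) use $[i+1]-[i]=\theta^i$, $\ q^{i+1}-q^i=-p\theta^ir^i$, and $r^{-i-1}-r^{-i}=(\theta-q)\theta^iq^{-i-1}$. □

Evaluating the two sums in (6) along a line of slope $y$ leads to the function
$$\boxed{\ \Phi(y)=\sum_{d\ge1}\chi(d)\Big(p\,r^{\lfloor yd\rfloor}-(\theta-q)\,\rho^d\,q^{\lfloor yd\rfloor}\Big),\qquad 0\le y<1.\ }$$
Its left limit $\Phi(y-)$ is obtained by replacing $\lfloor yd\rfloor$ with $\lceil yd\rceil-1$. Under (M) we define
$$f=\inf\{y\in[0,1):\Phi(y)\le K\}, \tag{7}$$
with $f=1$ if the set is empty.

**Proposition 3.** Assume (M).

i) $\Phi$ is positive, right-continuous and strictly decreasing. A number $y\in(0,1)$ equals $f$ if and only if $\Phi(y)\le K\le\Phi(y-)$.

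ii) As a function of $K$, $f$ is continuous and non-increasing. It takes each rational value in $(0,1)$ on an interval of positive length. It is irrational on an uncountable set of measure zero.

**Proof.** Each summand of $\Phi$ is positive, since $r\ge q$ and $p\ge\theta-q$. When $\lfloor yd\rfloor$ passes from $n-1$ to $n$, the $d$th summand drops by
$$p(1-r)\,r^{n-1}(1-\theta^n\rho^d)\,\chi(d)>0.$$
The series converges uniformly. Thus $\Phi$ is a pure jump function, with a downward jump at each rational in $(0,1)$ and nowhere else. In particular, the intervals $[\Phi(y),\Phi(y-)]$ for rational $y$ have total length $\Phi(0)-\Phi(1-)$. Both parts follow. □

Write $\vee$ and $\wedge$ for pointwise maximum and minimum. The next lemma is an application of Topkis's lattice argument [13].

**Lemma 2.** Assume (M). Let $N$ be optimal for $x$ and $N'$ optimal for $x'$. If $x(t)>x'(t)$ for all $t$, then $N\ge N'$.

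**Proof.** Both $N\vee N'$ and $N\wedge N'$ are schedules. The term $q^{N_t}r^{-N_u}$ is a decreasing function of $N_t$ times an increasing function of $N_u$, so it is submodular. Since $\chi>0$,
$$L_x(N\vee N')+L_{x'}(N\wedge N')\le L_x(N)+L_{x'}(N')-\sum_{t:\,N_t<N'_t}\rho^t\big(x(t)-x'(t)\big)\big(q^{N_t}-q^{N'_t}\big).$$
Optimality forces the last sum to be empty. □

The following lemma measures the gain from cutting a schedule off along a line.

**Lemma 3.** Assume (M). Let $x$ be a state, $N$ a schedule, $0<y<1$, and $B_t=\lfloor yt+\varphi\rfloor$.

i) If $\varphi\ge0$, then $N\wedge B$ is a schedule and
$$L_x(N)-L_x(N\wedge B)\ge\sum_{t\ge1}\ \sum_{B_t\le i<N_t}\rho^t\theta^i\Big\{K-\Phi(y)+p\sum_{d\ge t}\chi(d)r^{\lfloor yd\rfloor}-pr^ix(t)\Big\}.$$

ii) If $\varphi<1$, then $N\vee B$ is a schedule and
$$L_x(N)-L_x(N\vee B)\ge\sum_{t\ge1}\ \sum_{N_t\le i<B_t}\rho^t\theta^i\Big\{\Phi(y-)-K-p\sum_{d\ge t}\chi(d)r^{\lceil yd\rceil-1}+pr^ix(t)\Big\}.$$

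**Proof.** Maxima and minima preserve increments in $\{0,1\}$, and the conditions on $\varphi$ give the value $0$ at $t=0$.

Call a pair $(t,i)$ in the double sum a *cell*, and call $i+1-yt$ its *height*. Suppose first that there are finitely many cells.

(i) All heights exceed $\varphi$. Pass from $N\wedge B$ to $N$ by adding one cell at a time, in order of increasing height, with ties broken in favor of larger $t$. Let $M$ be the current sequence when $(t,i)$ is added.

For each $u$, the number $M_u-yu$ is either at most $\varphi$ or is the height of a cell already added. It is therefore less than $i+1-yt$ for $u<t$, and at most $i+1-yt$ for $u>t$. Since the counts are integers,
$$i-M_{t-d}\ge\lfloor yd\rfloor,\qquad M_{t+d}-i-1\le\lfloor yd\rfloor .$$
By (6), $F$ is at least the expression in braces. Summing over the cells proves (i).

(ii) All heights are at most $\varphi$. Pass from $N\vee B$ to $N$ by removing cells in order of decreasing height, again taking larger $t$ first in a tie. When $(t,i)$ is removed, each $M_u+1-yu$ either exceeds $\varphi$ or is the height of a cell already removed. Hence
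$$i-M_{t-d}\le\lceil yd\rceil-1,\qquad M_{t+d}-i-1\ge\lceil yd\rceil-1 .$$
So $-F$ is at least the expression in braces.

In general, replace $N_t$ by $(N_t\wedge B_t)\vee N_{t\wedge n}$ in (i), and by $(N_t\vee B_t)\wedge\big(N_{t\wedge n}+(t-n)^+\big)$ in (ii). These schedules agree with $N$ up to time $n$, and they leave $N\wedge B$ and $N\vee B$, respectively, unchanged. Because $0<y<1$, their sets of cells are finite, and these sets increase to the set for $N$. The braces are bounded and $\sum_t t\rho^t<\infty$. Letting $n\to\infty$ and using Proposition 2.B completes the proof. □

## 4. Determination of Optimal Inspection Policies

We first determine how often to inspect.

**Theorem 1.** Assume (M). For every state $x$ there is a constant $C$ such that every schedule optimal for $x$ satisfies
$$|N_t-ft|\le C\qquad\text{for all }t.$$

**Proof.** Suppose $0<y<1$ and $\Phi(y)\le K$. Choose $\varphi\ge1$ with $\|x\|r^{\varphi-1}\le1$. A cell in Lemma 3(i) has $i>yt+\varphi-1$, so
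$$r^ix(t)<r^{yt}\chi(t)\le r^{\lfloor yt\rfloor}\chi(t).$$
Every brace is then positive, so an optimal $N$ has no cells. Thus $N_t\le yt+\varphi$, with $\varphi$ independent of $y$. Take $y=f$, or let $y\downarrow0$ if $f=0$. For $f=1$ the upper bound is trivial.

Next fix $T\ge1$ with $C_0\mu^T\|x\|\le\frac12$. By (3), $x_T\ge\chi/2$. Suppose $0<y<1$ and $\Phi(y-)\ge K$. Choose $\varphi<0$ with $r^\varphi>2C_0/(1-\mu)$, and apply Lemma 3(ii) to $x_T$ and the tail of $N$. A cell has $i\le yt+\varphi-1$, so
$$r^ix_T(t)\ge\tfrac12r^{\varphi}r^{yt-1}\chi(t)>\sum_{d\ge t}\chi(d)r^{\lceil yd\rceil-1}.$$
Again there are no cells, and $N_{T+t}-N_T\ge\lfloor yt+\varphi\rfloor$. Take $y=f$, or let $y\uparrow1$ if $f=1$. For $f=0$ the lower bound is trivial. □

**Theorem 2.** Assume (M).

i) Never inspecting is optimal for a new device if and only if
$$\frac{p\,\alpha_0}{1-\alpha_0}\sum_{j\ge0}\rho^{-j}g(j)\ \le\ c+\delta(\alpha_1-\alpha_0)\,\frac{1-(1-\delta)W}{1-\rho}. \tag{8}$$

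ii) Let $0<f<1$, $0\le\varphi<1$, and $B_t=\lfloor ft+\varphi\rfloor$ for all integers $t$. Let
$$x^B(t)=\sum_{u\le0}r^{-B_u}\chi(t-u),$$
which by (3) is the limiting state of a device that has followed $B$ since the remote past. Then $(B_t)_{t\ge0}$ is optimal for $x^B$.

**Proof.** (i) Put $G=\sum_{j\ge0}\rho^{-j}g(j)$. Summation gives
$$\sum_d\chi(d)=\frac{\delta\alpha_0}{\rho}\Big(g(0)+\frac{1-\rho}\rho G\Big),\qquad (\theta-q)\sum_d\rho^d\chi(d)=\Big(\frac{p\delta\alpha_0}\rho+(1-\delta)(1-\theta)\Big)g(0).$$
It follows that $\Phi(0)-K$ equals $(1-\rho)/\rho$ times the difference between the left and right sides of (8).

If (8) fails, then $f>0$ and Theorem 1 excludes never inspecting. If (8) holds, apply Lemma 3(i) with $\varphi=0$. Since $x^\circ\le0$, all braces are nonnegative, so $L_{x^\circ}(N)\ge L_{x^\circ}(N\wedge B)$ for every $N$. As $y\downarrow0$, $N\wedge B$ converges to the schedule with no inspections.

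(ii) Let $u\le0$. If $i\ge B_t$, then $i-B_u\ge\lfloor f(t-u)\rfloor$. If $i<B_t$, then $i-B_u\le\lceil f(t-u)\rceil-1$. So with $y=f$ and $x=x^B$, all braces in both parts of Lemma 3 are nonnegative. For every $N$,
$$L_x(N)\ge L_x(N\wedge B)\ge L_x\big((N\wedge B)\vee B\big)=L_x(B).\qquad\square$$

We now turn to the pattern of the inspections. Call $N$ *balanced* on an interval if
$$\big|(N_{t'+m}-N_{t'})-(N_{t+m}-N_t)\big|\le1$$
whenever $t$, $t'$, $t+m$ and $t'+m$ lie in that interval. The next lemma goes back to Morse and Hedlund [10].

**Lemma 4.** If $N$ is balanced on $[S,\infty)$ and $N_t-ft$ is bounded, then $N_t=\lfloor ft+\varphi\rfloor$ for some $\varphi$ and all large $t$.

**Proof.** For $t\ge S$ we have $|N_{t+m}-N_t-fm|\le1$. Otherwise balance would put the counts of all windows of length $m$ strictly on one side of $fm$, and $N_t-ft$ would be unbounded.

Let $\varphi=\sup_{t\ge S}(N_t-ft)$. Then $N_t=\lfloor ft+\varphi\rfloor$ for $t\ge S$, except where $N_t-ft=\varphi-1$. For irrational $f$ there is at most one such $t$.

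If $f=k/n$ in lowest terms, the counts of windows of length $n$ are all at least $k$ or all at most $k$. Hence $N_t-ft$ is monotone on each residue class modulo $n$, and so it eventually has period $n$. Enlarge $S$ so that it is periodic from $S$ on, and define $\varphi$ anew. The supremum is now attained. Two values of $N_t-ft$ that differ by an integer belong to the same residue class and are equal, so $\varphi-1$ is not attained. □

To prove balance we compare an optimal schedule with its own translates. This is in the spirit of the crossing arguments of Aubry and Le Daeron [2], although here translates can cross.

Fix a *lag* $m\ge1$ and put $D(u)=N_{u+m}-N_u$. This changes by at most one at each step. A *switch starting at $t$* is a pair $t<t'$ such that $|D(t')-D(t)|=2$ and $D$ takes the intermediate value at all times strictly between them. If $D$ takes two values differing by at least two on an interval, then a closest pair of such times is a switch in that interval.

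Given a switch $(t,t')$, define
$$v_u=r^{N_{t+1+m}-N_{u+m}}-r^{N_{t+1}-N_u}.$$
This has the sign of $D(u)-D(t+1)$. Therefore
$$|v_t|=1-r,\qquad v_{t+1}=0,\qquad v_tv_{t'}<0,\qquad v_uv_{u+1}\ge0\ \text{ for all }u. \tag{9}$$

**Lemma 5.** Assume (M), and let $N$ be optimal for $x$. Let $0\le S<T\le t+1$, $v_T=0$, $\|x_S\|\le C$, $\|x_{S+m}\|\le C$, and $\sigma=\pm1$. If
$$\sigma\sum_{S<u\le T}v_u\,\chi(T+s-u)>2C\chi(T+s-S)\qquad\text{for all }s\ge1, \tag{10}$$
then $\sigma v_u\ge0$ for all $u\ge T$.

**Proof.** Since $v_T=0$, we have $r^{N_{t+1}-N_T}=r^{N_{t+1+m}-N_{T+m}}$. By (3), this positive number times $x_{T+m}(s)-x_T(s)$ equals
$$\sum_{S<u\le T}v_u\chi(T+s-u)+r^{N_{t+1+m}-N_{S+m}}x_{S+m}(T+s-S)-r^{N_{t+1}-N_S}x_S(T+s-S).$$
By (10), $\sigma(x_{T+m}(s)-x_T(s))>0$ for every $s$. Apply Lemma 2 to the tails of $N$ at $T+m$ and at $T$. It gives $\sigma(D(u)-D(T))\ge0$ for $u\ge T$, and $D(T)=D(t+1)$. □

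**Theorem 3.** Assume (M), and suppose that $\chi(d+1)\le\mu\chi(d)$ for all $d\ge1$, where $\mu<1$. Let $x$ be a state, put $C=\|x\|+1/(1-\mu)$, and let $t_0$ be an integer with
$$4C\mu^{t_0}<1-r.$$
Then every schedule optimal for $x$ is balanced on $[t_0,\infty)$. It equals $\lfloor ft+\varphi\rfloor$ for some $\varphi$ and all large $t$.

**Proof.** We may take $C_0=1$, so $\|x_T\|\le C$ for all $T$. Suppose a switch $(t,t')$ starts at $t\ge t_0$; note that $t_0\ge1$. Put
$$U_T=\sum_{u=1}^T\mu^{-u}v_u,\qquad U_0=0.$$
By (9), $|U_t-U_{t-1}|>4C$. Let $T$ be the last point at which $|U|$ attains its maximum on $[0,t+1]$, and let $\sigma$ be the sign of $U_T$. Then $|U_T|>2C$, $T\ge1$ and $\sigma v_T\ge0$. If $T\le t$, then also $\sigma v_{T+1}<0$. In either case (9) gives $v_T=0$.

Fix $s\ge1$. The numbers $w_u=\mu^u\chi(T+s-u)$ are non-decreasing for $0\le u\le T$. Summation by parts gives
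$$\sigma\sum_{u=1}^Tv_u\chi(T+s-u)=|U_T|\,w_0+\sum_{u=0}^{T-1}\sigma(U_T-U_u)(w_{u+1}-w_u)>2C\chi(T+s).$$
By Lemma 5 with $S=0$, $\sigma v_u\ge0$ for $u\ge T$. Since $v_t$ and $v_{t'}$ have opposite signs, we must have $T=t+1$ and $\sigma v_t<0$. But then $\sigma U_{t-1}>\sigma U_t=|U_T|$, a contradiction.

So no switch of any lag starts in $[t_0,\infty)$, and $N$ is balanced there. Theorem 1 and Lemma 4 give the last assertion. □

An impairment that passes through several stages need not have a decreasing $\chi$. Two further lemmas handle the general case. The first shows that one balanced stretch of a fixed length forces balance ever after. The second produces such a stretch.

Put $C_1=1+C_0/(1-\mu)$, and fix an integer $n\ge2$ with
$$2C_1C_0\,\mu^{n-1}<1-r. \tag{11}$$
Note that $n$ depends on neither $K$ nor $x$.

**Lemma 6.** Assume (M), and let $N$ be optimal for $x$. Let $S\ge0$ satisfy $C_0\mu^S\|x\|\le1$. If $N$ is balanced on $[S,S+3n]$, then it is balanced on $[S+2n,\infty)$.

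**Proof.** By (5), $\|x_u\|\le C_1$ for $u\ge S$. We first show:

$(*)$ If a switch starts at $t\ge S+n$, there is a switch $(t_1,t_1')$ of the same lag with $t-n<t_1<t_1'\le t$.

Let $T=t+1$, and let $\sigma$ be the sign of $v_t$. Suppose $\sigma v_u\ge0$ for $T-n<u\le T$. Then (4), (9) and (11) give
$$\sigma\sum_{T-n<u\le T}v_u\chi(T+s-u)\ge(1-r)\chi(s+1)>2C_1\chi(s+n).$$
Lemma 5, with $T-n$ in place of $S$, yields $\sigma v_{t'}\ge0$, contrary to (9). So $\sigma v_u<0$ for some $u$ with $T-n<u<t$. Then $[u,t]$ contains a switch, which proves $(*)$.

*Case 1: lags $m\le n$.* Suppose a switch of lag $m$ starts in $[S+n,\infty)$, and let $t$ be the earliest such start. The switch supplied by $(*)$ has $t_1<S+n$. Hence $t<S+2n$ and $S<t_1<t_1'<S+2n$. This contradicts balance on $[S,S+3n]$. So in $[S+n,\infty)$, any two windows of the same length at most $n$ have counts differing by at most one.

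*Case 2: arbitrary lags.* Suppose a switch of lag $m$ starts at $t\ge S+2n$. The switch supplied by $(*)$ has $t_1>S+n$ and $k=t_1'-t_1<n$. Exchanging the roles of lag and length,
$$2=|D(t_1+k)-D(t_1)|=\big|(N_{t_1+m+k}-N_{t_1+m})-(N_{t_1+k}-N_{t_1})\big|.$$
This contradicts Case 1. □

Now define
$$R=3n+1,\qquad \kappa=p(1-r)\,r^R\min_{1\le d\le R}\chi(d),\qquad \varepsilon=\tfrac13\kappa(1-\rho)^2.$$

**Lemma 7.** Assume (M), $0<f<1$ and $\Phi(f-)-K<\varepsilon$. If $N$ is optimal for a state $x$, then $N$ is balanced on $[T-3n,T]$ for infinitely many $T$.

**Proof.** Choose $y\in(0,f)$ with $\Phi(y)-K<\varepsilon$. By Theorem 1, $N_t-yt\to\infty$. Hence there are infinitely many $T$ with
$$N_{T+1}-y(T+1)>N_u-yu\qquad\text{for all }0\le u\le T. \tag{12}$$
Take such a $T\ge R$, so large that $|x(T+t)|\le\varepsilon$ for all $t\ge1$. Put
$$\varphi=\max_{0\le u\le T}\big(N_u-N_T+y(T-u)\big)\ge0.$$
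Apply Lemma 3(i) to the state $x_T$ and the tail of $N$. By (12), $a_T=1$ and $y+\varphi<1$, so $(1,0)$ is a cell.

Every cell $(t,i)$ has $i+1>yt+\varphi$. For $1\le u\le T$ and $d=T+t-u$, this implies $i+N_T-N_u\ge\lfloor yd\rfloor$. By (3), the brace of the cell is at least
$$-2\varepsilon+p\sum_{d=t}^{T+t-1}\chi(d)\big(r^{\lfloor yd\rfloor}-r^{\,i+N_T-N_{T+t-d}}\big),$$
and every term of this sum is nonnegative.

Suppose $N_T-N_{T+1-d}>\lfloor yd\rfloor$ for some $d\le R$. Then the brace of the cell $(1,0)$, which has weight $\rho$, is at least $\kappa-2\varepsilon$. The total weight of all cells is at most $\sum_t t\rho^t=\rho/(1-\rho)^2$. Cutting off the tail therefore reduces its loss by at least
$$\rho\kappa-\frac{2\varepsilon\rho}{(1-\rho)^2}>0,$$
which contradicts optimality.

Hence $N_T-N_{T+1-d}=\lfloor yd\rfloor$ for $1\le d\le R$. Every window of length $m$ in $[T-3n,T]$ then has count $\lfloor ym\rfloor$ or $\lfloor ym\rfloor+1$. □

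**Theorem 4.** Assume (A1), (A2) and (M), and let $f$ be given by (7). There is a finite set $E$ of rationals in $(0,1)$, depending only on $\alpha_0,\alpha_1,\delta,q$ and $\ell$, with the following property. If $f\notin E$, then for every state $x$ and every schedule $N$ optimal for $x$ there is a $\varphi$ such that
$$N_t=\lfloor ft+\varphi\rfloor\qquad\text{for all large }t.$$

**Proof.** Let
$$E=\{y\in(0,1):\Phi(y-)-\Phi(y)\ge\varepsilon\}.$$
The function $\Phi$ is positive and decreasing, and it jumps only at rationals. So $E$ consists of at most $\Phi(0)/\varepsilon$ rationals.

If $f$ is $0$ or $1$, the conclusion follows from Theorem 1. Otherwise $\Phi(f-)-K\le\Phi(f-)-\Phi(f)<\varepsilon$. Lemmas 7 and 6 show that $N$ is eventually balanced. Theorem 1 and Lemma 4 complete the proof. □

The exceptional set cannot be dispensed with.

**Proposition 4.** There is a model with $\delta=1$, $c=0$ and $\alpha_1>\alpha_0$, satisfying (A1), (A2) and (M), in which no optimal schedule for a new device is eventually balanced.

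**Proof.** Fix $\alpha_0$ and $q$, and take
$$\ell(j)=\frac h\Gamma\Big(\rho^6\,\mathbf 1_{\{j=6\}}+\eta'(\rho/2)^j\Big),\qquad j\ge1.$$
This describes an impairment that usually causes failure at age six, where detection before failure adds a fixed expected life.

Given $\eta>0$, choose first $\eta'>0$ and then $\alpha_1-\alpha_0>0$ so small that (A1), (A2) and (M) hold and
$$\sum_d\big|\chi(d)/h-\mathbf 1_{\{d=6\}}\big|\le\eta,\qquad \sup_t|x^\circ(t)|/h\le\eta .$$
Put $A_k=pr^k-(\theta-q)\rho^6q^k$. Choose $h>0$ so that $K/h=(A_1+A_2)/2$; here $K=1-\theta$. The difference $A_1-A_2$ stays bounded away from zero as $\alpha_1\downarrow\alpha_0$, so we may assume $3\eta/q<(A_1-A_2)/2$.

Define two sequences by
$$(B^+_1,\dots,B^+_6)=(0,0,0,0,0,1),\qquad (B^-_1,\dots,B^-_6)=(-1,0,0,0,0,0),\qquad B^\pm_{t+6}=B^\pm_t+2\quad(t\ge1).$$
For any schedule $N$, both $N\wedge B^+$ and $N\vee B^-$, with the value $0$ at $t=0$, are schedules. We repeat the proof of Lemma 3, including its truncation, with a different order of cells.

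Pass from $N\wedge B^+$ to $N$ in order of increasing $i-B_t^+$, larger $t$ first. At each step $M_{t+6}-i-1\le2$, and $i-M_{t-6}\ge2$ if $t>6$. All exponents in (6) are nonnegative. Hence
$$F/h\ge K/h-A_2-3\eta/q>0.$$

Pass from $N\vee B^-$ to $N$ in order of increasing $B_t^--i$, larger $t$ first. Every cell has $t\ge7$. At each step $i-M_{t-6}\le1$ and $M_{t+6}-i-1\ge1$. All exponents in (6) are at least $-1$. Hence
$$F/h\le K/h-A_1+3\eta/q<0.$$

So every optimal schedule satisfies $B^-\le N\le B^+$. In particular, $N_{6k+2}=N_{6k+5}=2k$ for all $k\ge0$. Three periods with no inspection thus alternate forever with three periods containing two. □

It remains to treat the severe case.

**Theorem 5.** Assume (S). Let $x$ be a state, and let $n_0\ge2$ satisfy $2C_0\|x\|r^{n_0}<1-r$. After its $n_0$th inspection, a schedule optimal for $x$ contains no block of actions $0\,1^k\,0$ with $k\ge1$. In particular, it eventually inspects in every period or in none.

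**Proof.** Suppose the action sequence is $w\,0\,1^k\,0\,w'$, where $w$ has length $S$ and contains $n_1\ge n_0$ ones. For $1\le j\le k+1$ consider the schedules
$$P_j=w\,1^{j-1}\,0\,1^{k-j+1}\,0\,w',\qquad Q_j=w\,0\,1^{j-1}\,0\,1^{k-j+1}\,w'.$$
The given schedule is $P_1=Q_{k+1}$.

For $1\le j\le k$ put $t=S+j$ and $i=n_1+j-1$. The step from $P_j$ to $P_{j+1}$ changes a pair $01$ to $10$ and raises the count at $t$ from $i$ to $i+1$. The step from $Q_j$ to $Q_{j+1}$ does the same at $t+1$. Let $F_j$ and $F_j'$ be the corresponding values of (6). Optimality gives
$$\sum_{j=1}^k(\rho\theta)^jF_j\ \ge\ 0\ \ge\ \sum_{j=1}^k(\rho\theta)^jF'_j. \tag{13}$$

The exponents in the two sums of (6) count the ones among the $d-1$ actions just before, and just after, the exchanged pair. The backward counts for $Q_j$ are at most those for $P_j$, and the forward counts are at least those for $P_j$. The terms with $d=1$ agree, and $\chi(d)<0$ for $d\ge2$. So each term of the two sums contributes at least as much to $F'_j$ as to $F_j$. The one extra backward term in $F_j'$ is positive.

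Choose $d$ so that $t-d$ is the period of the last inspection in $w$. Then $2\le d\le t-1$, and the backward counts at $d$ are $j$ for $P_j$ and $j-1$ for $Q_j$. Using (4),
$$F'_j-F_j\ge pr^{j-1}\Big((1-r)|\chi(d)|-r^{n_1}\big(|x(t)|+|x(t+1)|\big)\Big)\ge pr^{j-1}|\chi(d)|\big(1-r-2C_0\|x\|r^{n_1}\big)>0.$$
This contradicts (13). □

Finally we return to Butler's impairments.

**Corollary.** Assume (A1). Suppose each impairment is of one of finitely many hidden types, drawn from a fixed distribution at onset. Each type behaves as in Butler's model, with its own $0<\gamma<\beta<1$ and with $\beta>\alpha_0$.

i) If every type satisfies (1), then Theorem 3 applies with $\mu=(1-\beta_{\min})/(1-\alpha_0)$. Every optimal schedule is eventually a Beatty schedule of frequency $f$.

ii) If every type satisfies the strict reverse of (1), every optimal schedule eventually inspects always or never.

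iii) Suppose there is one type, (1) holds, $\alpha_1>\alpha_0$, $\delta=1$ and $c=0$. As $\gamma$ ranges over $(0,\beta)$, the optimal frequency takes every value in $[0,1]$. For an uncountable set of $\gamma$ of measure zero, no optimal schedule is eventually periodic. For all other $\gamma$, every optimal schedule is eventually periodic.

**Proof.** For $j\ge1$ we have $\ell(j)=\sum_k\nu_kb_k^{\,j}$, with $\nu_k>0$ and $b_k=\delta(1-\beta_k)<\rho$. This gives (A2). In case (ii) every $b_k<\lambda$, so (S) holds.

In case (i) every $b_k>\lambda$, so (M) holds. Moreover,
$$\chi(1)=\Gamma\sum_k\nu_k\,\frac{b_k}\rho,\qquad \chi(d)=\Gamma\sum_k\nu_k\Big(1-\frac\lambda{b_k}\Big)\Big(\frac{b_k}\rho\Big)^d\quad(d\ge2).$$
Hence $\chi(d+1)\le\mu\chi(d)$ for all $d$.

In case (iii), $K=1-\theta>0$ and $\ell(j)=(\beta/\gamma-1)(1-\beta)^j$. Varying $\gamma$ therefore multiplies $\Phi$ by a factor that ranges over $(0,\infty)$. Apply Proposition 3 and part (i). □

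## 5. Conclusions

Under (A1) and (A2), the inequality that divides Butler's cases keeps its role when tests are fallible and impairments age. It becomes a comparison between $\lambda$ and the ratios $\ell(j+1)/\ell(j)$. When the hazard is severe, intermittent inspection is never optimal in the long run. When it is mild, (8) says whether to inspect and (7) says how often, without solving a dynamic program. Outside finitely many frequencies, the inspections are eventually spread as evenly as whole periods allow.

The transient can be short. Take a new device of Butler's type with $\delta=1$, $\alpha_0=0.002$, $\alpha_1=0.0021$, $\beta=0.25$ and $q=0.2$. Theorem 3 gives balance from period 11 on, for every $\gamma$, whereas the mean time to onset is nearly 500 periods.

As $q\to0$, only the jumps of $\Phi$ at reciprocals of integers survive, in agreement with Butler's equally spaced inspections. For $q>0$ every rational frequency has its own range of $K$, and irrational frequencies occur as well. Staircases of this kind are familiar from lattice ground states [3] and piecewise affine maps [9]. Here they show that, under the conditions of part (iii) of the Corollary, an arbitrarily small miss probability can rule out every deterministic finite-memory policy.

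Several questions remain open. We have not treated impairments for which neither (M) nor (S) holds, onset rates that vary with the age of the device, or sensitivities that vary with the age of the impairment. For a general initial state, we have not determined the phase $\varphi$ or the actions during the transient.
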